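# Weak Confounding Can Produce Arbitrarily Large Effects in CASPER When Ligand Exposure Is Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** CASPER estimates the effect of ligand exposure on a receiver pathway by splitting the exposure into a spatial field and independent noise. The exposure is computed by kernel smoothing, however, and may contain no such noise. We ask what the posterior does in that case. We assume nondegenerate data, exposure and receptor equations that are best fitted with zero exposure error variance, and an asymptotically white outcome residual, as under weak confounding. Whether the inclusion probability tends to one is then decided by a statistic that does not depend on the true effect. Without confounding, the posterior does not concentrate, and we find its limiting form. Now suppose that the confounding strength $c_n$ tends to zero more slowly than $n^{-1/2}$ and that the confounder is partially correlated with the graph Laplacian of the exposure. Then the inclusion probability tends to one and the posterior effect has order $\min(\sqrt n|c_n|,1/|c_n|)$, even when the true effect is zero. This error can reach order $n^{1/4}$ while ordinary regression is consistent. We verify the assumptions for CASPER's default kernel and graph on a periodic grid, with small ligand variation and weak receptor confounding.

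**Keywords.** Heywood cases; Markov random fields; Misspecified posteriors; Spatial confounding; Spatial transcriptomics.

## 1 Introduction

Neighboring cells in a tissue receive ligand from nearly the same senders. Their exposures are therefore similar, even when the senders express the ligand independently. This matters for any method that tells confounding apart from useful variation by its spatial correlation.

CASPER (Ni, 2026) is such a method. It treats exposure as a multiple of a latent Markov random field plus an independent error, and its identification result assumes that this error has positive variance. Its simulations generate exposure from that equation, whereas its applications use a kernel sum over senders. Ni warns that an error variance near zero can signal difficulty. We ask what the method reports when smoothing drives this variance to zero.

Smooth exposures are known to be difficult for spatial regression (Paciorek, 2010; Dupont et al., 2023). Gilbert et al. (2023) prove consistency when the exposure has nonspatial variation. Datta and Stein (2025) and Huang (2026) find smoothness thresholds beyond which no estimator is consistent. The closest result to ours is that of Bolin and Wallin (2024). For eigenbasis observations with known covariance, they show that generalized least squares can diverge, with the sign of the true effect, when the fitted covariate is smoother than the one driving the outcome. In our setting the covariate is correct, the variances are estimated, and divergence occurs even with no effect. Schnell and Papadogeorgou (2020) and Tang et al. (2026) study identification in joint models of exposure and confounder, assuming those models are correct.

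General posterior theory does not answer the question either. Kleijn and van der Vaart (2012) treat regular misspecified models. Bochkina and Green (2014) allow a boundary optimum, but require it to be unique and the prior to behave polynomially near it. Here the effect is unidentified on the boundary and the prior vanishes exponentially there. From work on partial identification (Moon and Schorfheide, 2012; Jiang, 2016), one might expect the posterior to revert to a conditional prior.

We show that it does not. Without confounding, it is a conditional prior multiplied by a random factor that carries no information about the effect. Under weak confounding, it can move arbitrarily far into the tail of the prior. Beyond a transition at confounding strength $n^{-1/4}$, weaker confounding gives a larger spurious effect. We obtain exact leading constants on both sides of the transition. The limit theorems concern deterministic data on arbitrary graphs of bounded degree, so the exposure need not be Gaussian or stationary.

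## 2 Method

**The fitted model.** For $n$ receivers, let $X,Z,Y\in\mathbb R^n$ be the centered and scaled exposure, receptor expression, and pathway score. Write $\langle x,y\rangle=x^\top y/n$, so that each vector has norm one. CASPER fits

$$
X=aU+\epsilon_X,\qquad Z=bU+\epsilon_Z,\qquad Y=\beta X+\gamma Z+cU+\epsilon_Y, \tag{1}
$$

where $U\sim N(0,Q^{-1})$. The errors are independent Gaussian white noises with variances $v,s_Z,s_Y$. The matrix $Q$ is a weighted graph Laplacian plus $\kappa I$. We assume that its eigenvalues $\omega_j$ lie in a fixed interval $[\kappa,\kappa']$ with $\kappa>0$, as they do for bounded weights and degrees. Let $\bar\omega$ and $\omega_g$ be their arithmetic and geometric means.

**Priors.** The prior $P_0$ of $\beta$ gives probability $\pi_0\in(0,1)$ to $N(0,\tau^2)$ and the rest to zero. The other coefficients are $N(0,\sigma^2)$. Each variance has inverse-gamma density $f(x)\propto x^{-\alpha_0-1}e^{-\alpha/x}$. All are independent. CASPER's defaults are $\pi_0=1/2$, $\tau=\sigma=1$, and $\alpha_0=\alpha=0.01$. The posterior inclusion probability (PIP) is the posterior probability that $\beta\ne0$. By sign symmetry we take $a\ge0$.

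**Data summaries.** Put

$$
A=\langle X,QX\rangle,\quad \rho=\frac{\|QX\|^2}{A},\quad \phi=\langle X,Z\rangle,\quad
G=\bar\omega-\rho+\frac{2\phi\langle Z-\phi X,QX\rangle}{1-\phi^2}.
$$

A small $\rho$ means a smooth exposure. Regress $Y$ and $QX$ on $(X,Z)$ by least squares:

$$
Y=\hat\delta X+\hat gZ+R,\qquad QX=k_1X+k_2Z+V.
$$

Thus $\hat\delta$ is the ordinary regression estimate of the effect. Define

$$
\hat s=\|R\|^2,\qquad J=\|V\|^2,\qquad k=J/\hat s,\qquad
p=\frac{\langle R,V\rangle}{\|R\|\,\|V\|},\qquad T=\sqrt n\,p.
$$

Here $p$ is the partial correlation of $Y$ with $QX$. Adding a multiple of $X$ to the outcome and rescaling leaves $T$ unchanged. In particular, $T$ does not depend on the true linear effect.

**Conditions.** By *deviance* we mean $-2/n$ times a log likelihood, with $U$ integrated out and the $2\pi$ terms omitted. Let $D_1(\psi)$ be the deviance of $(X,Z)$, where $\psi=(a,b,s_Z,v)$. On the boundary $v=0$ it is minimized at $\hat\psi=(\sqrt A,\phi\sqrt A,1-\phi^2,0)$. Let $\zeta$ denote the first three coordinates of $\psi-\hat\psi$.

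Call a sequence of vectors $S$ *white relative to* $W$ if, for every integer $j\ge0$,

$$
\langle S,Q^jS\rangle-\|S\|^2\operatorname{tr}(Q^j)/n\to0,\qquad \langle S,Q^jW\rangle\to0.
$$

We consider sequences of datasets that satisfy the following conditions.

- **(C1) Nondegeneracy.** The Gram matrices of $(X,Z,QX)$ and $(X,Z,Y)$ have eigenvalues bounded away from zero.
- **(C2) Boundary fit.** For some $\eta>0$, all large $n$, and all $\psi$, we have $D_1(\psi)-D_1(\hat\psi)\ge\eta\min(1,v+|\zeta|^2)$.
- **(C3) White residual.** $R$ is white relative to $X$ and $Z$.

Condition (C2) describes a Heywood case, in which the best-fitting error variance is zero. It does not involve the outcome. Under these conditions $p\to0$, and $A,G,J,\hat s$ are bounded away from zero and infinity.

**Smooth exposures.** The next result reduces (C2) to a comparison of two numbers.

**Proposition 1 (Collapse of the exposure variance).** *Suppose that $\omega_g-\rho$ and $1-|\phi|$ are bounded below by a positive constant and that $Z-\phi X$ is white relative to $X$. Then (C2) holds.*

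The derivative of $D_1$ in $v$ at $\hat\psi$ is $G/A$. The boundary is therefore locally optimal when $G>0$, and the comparison with the geometric mean makes it globally optimal. Appendix A gives the proof.

## 3 Posterior Limits and Diagnostics

Define

$$
\iota=\sqrt{\frac{2\alpha k}{GA}},\qquad \Omega=\frac A{\sigma^2}+\iota^2,\qquad K=\frac{G+J/A}{\sqrt k}.
$$

The results of this section are proved in Appendix B.

**Theorem 1 (No concentration).** *Assume (C1)–(C3), with $T$ bounded. The total variation distance between the posterior of $\beta$ and the probability measure proportional to*

$$
\exp\Big\{-\frac{A(\beta-\hat\delta)^2}{2\sigma^2}-\frac{\{T-\iota(\beta-\hat\delta)\}^2}{2}\Big\}\,P_0(d\beta) \tag{2}
$$

*tends to zero.*

The first term in (2) comes from the prior on the loading $c$. The second treats $T$ as a single observation with mean $\iota(\beta-\hat\delta)$. The inclusion Bayes factor under (2) is

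$$
(1+\tau^2\Omega)^{-1/2}\exp\Big\{\frac{\tau^2(\Omega\hat\delta+\iota T)^2}{2(1+\tau^2\Omega)}\Big\}, \tag{3}
$$

which stays bounded however many cells are observed.

Say that $\beta$ *has posterior order* $x_n$ if the posterior probability of $M_n^{-1}\le\beta/x_n\le M_n$ tends to one for every $M_n\to\infty$. This specifies the sign as well as the size.

**Theorem 2 (Divergence).** *Assume (C1)–(C3), with $|T|\to\infty$. Then the PIP tends to one, and $\beta$ has posterior order*

$$
\operatorname{sign}(T)\min\big(|T|,\sqrt n/|T|\big).
$$

*Moreover, in posterior probability:*

*(a) if $|T|/n^{1/4}\to0$, then $\beta/T-\iota/(\tau^{-2}+\Omega)\to0$;*

*(b) if $|T|/n^{1/4}\to\infty$, then $\beta p-K\to0$.*

To see why there are two regimes, put $r=v/A$. For small $r$, the model reconstructs the field as approximately $(X-rQX)/a$. Its outcome equation becomes a regression on $X$, $Z$, and $QX$. If $\delta$ and $t$ are the coefficients of $X$ and $QX$, then $\beta\approx\delta+t/r$. The outcome calls for $t$ of order $p$, while the exposure pushes $r$ toward zero.

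Two things resist this push. The inverse-gamma prior holds $r$ at order $n^{-1/2}$, which gives $\beta$ of order $T$. The constraint $s_Y\ge0$ holds $r$ at order $t^2$, which gives $\beta$ of order $1/p$. The larger of the two values of $r$ prevails. The second mechanism resembles reverse regression in errors-in-variables models (Klepper and Leamer, 1984), and it needs no prior.

**Proposition 2 (Maximum likelihood).** *Assume (C1)–(C3) and $p\ne0$, and allow the variances to be zero. The likelihood attains its maximum. Every sequence of maximizers satisfies $\hat\beta p-K\to0$ and $\hat s_Y\to0$.*

Misspecifying the exposure equation is not enough to cause this behavior. It does not occur when the fit is interior.

**Proposition 3 (Interior fits).** *Assume (C1) and (C3), and suppose that the variance of the eigenvalues of $Q$ is bounded away from zero. Suppose that, for some $\eta>0$ and all large $n$, every $\psi$ with $D_1(\psi)\le\inf D_1+\eta$ has $v,s_Z\ge\eta$. Then $\beta-\hat\delta\to0$ in posterior probability.*

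**Weak confounding.** Let $U^*$ be the true confounder. Let $Z$ and $Y$ be the standardized versions of $Z^\circ$ and

$$
Y^\circ=\beta_*X+\gamma_*Z^\circ+c_nU^*+\epsilon,\qquad \epsilon\sim N(0,\sigma_*^2I), \tag{4}
$$

where $\epsilon$ is independent of $(X,Z^\circ,U^*)$, and $\beta_*,\gamma_*$ and $\sigma_*>0$ are fixed. Put $d_n=\langle U^*,V\rangle/\|V\|$. For random data, we say that a condition holds *in probability* if every subsequence has a further subsequence along which it holds almost surely.

**Corollary 1.** *Let $c_n\to0$. Suppose that, in probability, (C2) and the first Gram condition in (C1) hold and $\|Z^\circ\|,\|U^*\|$ are bounded. Then*

$$
T=\{1+o_P(1)\}\big(N+\sqrt n\,c_nd_n/\sigma_*\big),\qquad N\sim N(0,1).
$$

*For every value of $\beta_*$, the following conclusions hold.*

*(a) If $c_n=O(n^{-1/2})$, the total variation distance in Theorem 1 tends to zero in probability. If $c_n=0$, then $\hat\beta/(K\sqrt n)$ converges in distribution to the reciprocal of a standard normal variable.*

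*(b) If $\sqrt n|c_n|\to\infty$ and $|d_n|$ is bounded away from zero, then, in probability, the PIP tends to one and $\beta$ has posterior order*

$$
\operatorname{sign}(c_nd_n)\min\big(\sqrt n|c_n|,\,1/|c_n|\big).
$$

Ordinary regression has error $O_P(|c_n|+n^{-1/2})$ in this setting. In case (b) with $c_n=n^{-1/4}$, its error is $O_P(n^{-1/4})$, while CASPER's has order $n^{1/4}$.

**Diagnostics.** The quantities $\rho$, $\omega_g$, and $T$ require only sparse matrix products, least squares, and one Cholesky factorization. They can be computed before any sampling. An exposure with $\rho<\omega_g$ calls for a check of the boundary fit. Under (C1)–(C3), a PIP tending to one reflects a diverging $T$ and is not evidence of a linear exposure effect.

## 4 A Tissue on a Regular Grid

### 4.1 Design

Place the receivers on a periodic square grid with unit spacing, and place a sender at $i+(\frac12,\frac12)$ for each receiver $i$. We use CASPER's default rules:

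- The receiver graph has eight neighbors and $\kappa=0.01$.
- The exposure $X$ standardizes $\log(1+E_i)$, where $E_i$ is the kernel sum over the 32 nearest senders.
- Both sets of weights have the form $\exp(-d^2/2h^2)$, with $h$ the corresponding median neighbor distance.

Let $U^*\sim N(0,Q^{-1})$, so that the confounder has exactly the covariance CASPER assumes. The sender attached to $i$ has ligand abundance $\exp\{\sigma_L(a_*U_i^*+\epsilon_{L,i})\}$. Let $Z^\circ=b_nU^*+\epsilon_Z$ with $b_n\to0$. The vectors $\epsilon_L$ and $\epsilon_Z$ are standard normal and independent of each other and of $U^*$. The outcome follows (4).

### 4.2 Results

**Proposition 4 (The default kernel reaches the boundary).** *For every $a_*$ and all sufficiently small fixed $\sigma_L>0$, the conditions on $(X,Z^\circ,U^*)$ in Corollary 1 hold. Except at $a_*=0$ and at most one other value of $|a_*|$, the quantity $|d_n|$ is also bounded away from zero in probability, for all sufficiently small $\sigma_L$.*

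Appendix C shows that $\rho\le2.2+O(\sigma_L)$ and $\omega_g\ge3.89$ in the limit, so the smoothness condition holds with a wide margin.

When $a_*=c_n=0$, ligand expression is randomized and nothing is confounded. Letting $n\to\infty$ and then $\sigma_L\to0$ gives $A\approx0.767$, $G\approx2.665$, and $J\approx1.096$. Take the default priors and a standardized receptor effect of $0.3$. For $|T|\le2$, formula (3) gives a PIP between $0.42$ and $0.45$, whether the standardized exposure effect is $0$ or $0.3$. Reaching CASPER's selection threshold of $0.7$ would require the asymptotically standard normal $T$ to exceed $15$ in absolute value.

**The effect remains estimable.** Suppose that $a_*$ is not exceptional, $\sqrt n|b_n|\to\infty$, and $c_n=O(|b_n|)$. With $V_0=QX-AX$, put

$$
\tilde\beta=\langle Y^\circ,X\rangle-\langle Z^\circ,X\rangle\frac{\langle Y^\circ,V_0\rangle}{\langle Z^\circ,V_0\rangle}. \tag{5}
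$$

Then $\tilde\beta-\beta_*=O_P(n^{-1/2})$, as shown in Appendix C. This is the linear negative-control estimator (Miao et al., 2018; Egami and Tchetgen Tchetgen, 2024), with the receptor as the proxy and neighboring exposures as its instrument. It shows that the divergence in Corollary 1 can occur in data that determine the effect at the parametric rate.

## 5 Discussion

Our results are compatible with the identification result of Ni (2026), which assumes that (1) is correct and $v>0$. They describe what happens when the construction of the exposure removes that variance. The posterior can then miss a real effect in a randomized experiment, and it can report a very large effect that does not exist under slight confounding.

We have not reanalyzed the Xenium data. The IL6 example in Ni (2026) was screened for an interior fit of the exposure variance, and we draw no conclusion about it. No such screen is reported for the four-tissue comparison, where the diagnostics of Section 3 could be useful.

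The theory is asymptotic. Because $\iota$ is only about $0.1$ in the grid example, the growth in Theorem 2(a) is slow. We do not cover strong outcome confounding, which can violate (C3), or the borderline between boundary and interior fits. For irregular tissues, the smoothness condition must be checked on the observed exposure. A model that places independent variation at the senders, before smoothing, would be a natural next object of study.

# Supplementary Material

It suffices to prove each limit along a further subsequence of an arbitrary subsequence. We may therefore assume that the bounded data summaries converge. The letter $C$ denotes constants independent of $n$. Error terms are uniform over the parameter sets under discussion. Put $H(x)=x-1-\log x\ge0$.

## A Proof of Proposition 1

**Lemma A.1.** *Consider either $(X,Z)$ or $(X,Z,Y)$, and assume that its Gram matrix has eigenvalues bounded away from zero. Let $S$ be the least-squares residual of the last vector on the preceding ones, and assume that $S$ is white relative to them. Restrict attention to parameters whose joint deviance is at most a fixed constant.*

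*Then $a,b,v,s_Z$ are bounded. The conditional law of the last vector is $N(\mu,m(Q))$, where $m$ and $1/m$ are uniformly bounded on $[\kappa,\kappa']$. Its deviance is*

$$
1+\log\|S\|^2+\frac1n\sum_jH\Big(\frac{\|S\|^2}{m(\omega_j)}\Big)+\langle e,m(Q)^{-1}e\rangle+o(1), \tag{A1}
$$

*where $e$ is the least-squares fitted vector minus $\mu$.*

*Proof.* In an eigenbasis of $Q$, the model makes the coordinates independent with covariance matrices $\Gamma(\omega_j)$, where $\Gamma(\omega)=\Sigma+\lambda\lambda^\top/\omega$. Here $\lambda=(a,b,a\beta+b\gamma+c)^\top$, and $\Sigma$ is the per-cell covariance of $(\epsilon_X,\epsilon_Z,\beta\epsilon_X+\gamma\epsilon_Z+\epsilon_Y)$. For two variables, delete the last coordinate.

Each $\Gamma(\omega)$ lies between fixed multiples of $\Gamma(1)$. The joint deviance is therefore at least

$$
\log\det\Gamma(1)+C^{-1}\operatorname{tr}\Gamma(1)^{-1}-C.
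$$

Hence $\Gamma(1)$, its inverse, $\Sigma$, and $\lambda$ are bounded on the set considered. The conditional regression coefficients, $m$, and $1/m$ are consequently uniformly bounded and uniformly Lipschitz functions of $\omega$.

Bernstein polynomials of a fixed degree approximate such functions uniformly, with bounded coefficients. The whiteness relations thus extend uniformly to these functions and their products. In the conditional deviance

$$
n^{-1}\sum_j\log m(\omega_j)+\langle S+e,m(Q)^{-1}(S+e)\rangle,
$$

the cross term is $o(1)$, and $\langle S,m(Q)^{-1}S\rangle=\|S\|^2n^{-1}\sum_jm(\omega_j)^{-1}+o(1)$. This gives (A1). ∎

**Local behavior.** For $a>0$, put $E_0=(I+vQ/a^2)^{-1}$. The deviance of $X$ is

$$
D_X=n^{-1}\sum_j\log(a^2+v\omega_j)-\log\omega_g+\langle X,Q(a^2I+vQ)^{-1}X\rangle,
$$

and

$$
Z\mid X\sim N\big((b/a)E_0X,\ s_ZI+(b^2v/a^2)E_0\big). \tag{A2}
$$

At $v=0$,

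$$
D_1=\log a^2+A/a^2+\log s_Z+\{1-\phi^2+(b/a-\phi)^2\}/s_Z-\log\omega_g.
$$

This has a nondegenerate minimum at $\hat\psi$.

At that point, $\partial_vD_X=(\bar\omega-\rho)/A$. The mean in (A2) contributes $2\phi\langle Z-\phi X,QX\rangle/\{A(1-\phi^2)\}$ to $\partial_vD_1$. The covariance contributes nothing, because to first order it only shifts $s_Z$. Derivatives up to third order are uniformly bounded near $\hat\psi$ whenever $|\phi|$ is bounded away from one. Thus

$$
D_1(\psi)-D_1(\hat\psi)=Gv/A+q_1(\zeta)+O(v^2+v|\zeta|+|\zeta|^3), \tag{A3}
$$

where $q_1$ is a uniformly positive definite quadratic form. In particular, (C2) implies $G\ge\eta A$.

Under the hypotheses of Proposition 1, $G=\bar\omega-\rho+o(1)\ge\omega_g-\rho+o(1)$. Hence (A3) gives the inequality in (C2) on a neighborhood of $\hat\psi$ of fixed size.

**Global behavior.** The function $\log(a^2+v\omega)$ is convex in $\log\omega$, and $(a^2+v\omega)^{-1}$ is convex in $\omega$. Jensen's inequality gives

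$$
\frac1n\sum_j\log(a^2+v\omega_j)\ge\log(a^2+v\omega_g),\qquad
\langle X,Q(a^2I+vQ)^{-1}X\rangle\ge\frac A{a^2+v\rho}.
$$

Therefore, including when $a=0$,

$$
D_X(a,v)-D_X(\sqrt A,0)\ge\log\frac{a^2+v\omega_g}{a^2+v\rho}+H\Big(\frac A{a^2+v\rho}\Big). \tag{A4}
$$

Suppose that $D_1(\psi_n)\le D_1(\hat\psi)+o(1)$. Then all the nonnegative excess terms in (A1) and (A4) tend to zero. From (A4), $v\to0$ and $a^2-A\to0$. From (A1) and (A2), $s_Z-(1-\phi^2)\to0$ and $b/a-\phi\to0$. So $D_1-D_1(\hat\psi)$ is eventually bounded below by a positive constant outside any fixed neighborhood of $\hat\psi$. Together with the local bound, this proves (C2). ∎

## B Proofs of the Posterior Limits

Assume (C1)–(C3) in Sections B.1–B.6. Write the full deviance as $D=D_1+D_2$, where $D_2$ is the conditional deviance of $Y$. Put $D_0=D_1(\hat\psi)+1+\log\hat s$.

### B.1 Coordinates and localization

For $a,s_Z>0$, define

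$$
r_*=\frac{v}{a^2+b^2v/s_Z},\qquad \ell=\frac{a}{a^2+b^2v/s_Z},\qquad \vartheta=\frac{bv}{as_Z},\qquad E=(I+r_*Q)^{-1}.
$$

Gaussian conditioning gives $U\mid X,Z\sim N(\ell E(X+\vartheta Z),r_*E)$. Put

$$
\delta=\beta+c\ell,\qquad g=\gamma+c\ell\vartheta,\qquad s=s_Y+c^2r_*,\qquad t_*=(\beta-\delta)r_*.
$$

Since $E=I-r_*QE$,

$$
Y\mid X,Z\sim N\big(\delta X+gZ+t_*QE(X+\vartheta Z),\ \ sI-(t_*/\ell)^2QE\big). \tag{B1}
$$

The constraint $s_Y\ge0$ reads $r_*(\beta-\delta)^2\le\ell^2s$. It implies $t_*^2\le\ell^2sr_*$, so the covariance in (B1) is $s\{I+O(r_*)\}$.

Suppose that $D\le D_0+o(1)$. Lemma A.1 and (C2) give $v\to0$ and $\zeta\to0$, and they show that both excess terms in (A1) vanish. By (B1), $s-\hat s\to0$, and hence $t_*\to0$. Since $\|e\|\to0$, condition (C1) gives $\delta-\hat\delta\to0$ and $g-\hat g\to0$.

For fixed $\varepsilon>0$, the set $\{D\le D_0+\varepsilon/2\}$ has prior probability bounded below. Indeed, it contains a box of fixed size on which $v$ is small and positive and $\zeta$, $c$, $\beta-\hat\delta$, $\gamma-\hat g$, and $s_Y-\hat s$ are small. The posterior probability of $\{D>D_0+\varepsilon\}$ is therefore at most $C_\varepsilon e^{-n\varepsilon/4}$.

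It follows that, for some $\eta_n\to0$, the set

$$
\mathcal N_n=\{v,\ |\zeta|,\ |\delta-\hat\delta|,\ |g-\hat g|,\ |s-\hat s|\le\eta_n\}
$$

contains $\{D\le D_0\}$ and has posterior probability tending to one. We enlarge $\eta_n$ so that $\eta_n/(|p|+n^{-1/2})\to\infty$.

### B.2 Expansion of the outcome deviance

Put

$$
r=v/A,\qquad u=\beta-\hat\delta,\qquad t=ru,\qquad
\xi=(\delta-\hat\delta+k_1t,\ g-\hat g+k_2t,\ s-\hat s).
$$

On $\mathcal N_n$ we have $r_*=r\{1+o(1)\}$, $\ell^{-2}=A+o(1)$, $\vartheta=O(r)$, and $t_*=t+o(|t|+r)$. Also $t\to0$.

The difference between $Y$ and its mean in (B1) is $R+e$, where

$$
e=-\xi_1X-\xi_2Z-tV+e',\qquad e'=(t-t_*)QX+t_*QE(r_*QX-\vartheta Z).
$$

Here $\|e'\|=o(|t|+r)$. Since $\langle R,QX\rangle=\sqrt{\hat sJ}\,p$, condition (C3) gives $\langle R,e'\rangle=o(t^2+p^2+r^2)$. Writing $\Delta=|\xi|^2+t^2+p^2+r^2$, we obtain

$$
\|R+e\|^2=\hat s+\|\xi_1X+\xi_2Z\|^2+Jt^2-2\sqrt{\hat sJ}\,pt+o(\Delta).
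$$

Expanding the determinant and inverse of the covariance in (B1) gives

$$
D_2=\log s+\frac{\|R+e\|^2}s+\frac{t_*^2}{\ell^2s}\Big\{\frac{\langle R+e,Q(R+e)\rangle}s-\bar\omega+O(r)\Big\}.
$$

The expression in braces is $o(1)$ by (C3). Consequently,

$$
D_2=1+\log\hat s+q_2(\xi)+kt^2-2\sqrt k\,pt+o(\Delta), \tag{B2}
$$

where $q_2(\xi)=\|\xi_1X+\xi_2Z\|^2/\hat s+\xi_3^2/(2\hat s^2)$ is uniformly positive definite.

### B.3 Reduction to two parameters

Given $(\psi,\beta)$, the map $(c,\gamma,s_Y)\mapsto(\delta,g,s)$ has Jacobian $\ell$. With $\varphi_\sigma$ the $N(0,\sigma^2)$ density and $f$ extended by zero, the prior density of $(\delta,g,s)$ is

$$
\ell^{-1}\varphi_\sigma\Big(\frac{\delta-\beta}\ell\Big)\,\varphi_\sigma\{g-\vartheta(\delta-\beta)\}\,f\Big(s-\frac{r_*(\beta-\delta)^2}{\ell^2}\Big).
$$

On $\mathcal N_n$, $\vartheta(\delta-\beta)=O(|t_*|)=o(1)$. Up to a constant, this density is therefore

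$$
\exp\{-Au^2/(2\sigma^2)+o(1+u^2)\}\ f\{\hat s-Aru^2+o(1+ru^2)\}.
$$

The function $f$ is bounded, continuous, and positive on $(0,\infty)$.

Consider the integral of $\exp[-n\{1+o(1)\}q_2(\xi)/2]$ over the box for $(\delta,g,s)$. It is at most $1+o(1)$ times the full Gaussian integral, which does not depend on $(\psi,\beta)$. It equals $1+o(1)$ times that integral when $t=O(|p|+n^{-1/2})$, by the choice of $\eta_n$.

Next, integrate $e^{-nD_1/2}$ against the prior of $\psi$ over $|\zeta|\le\eta_n$. This defines a measure $\Pi_1(dr)$ on $(0,\eta_n/A]$ that does not depend on $\beta$. By (A3) and $\log(1/v)=o(1/v)$, its density is a constant times

$$
\exp[-\{1+o(1)\}F(r)],\qquad F(r)=\frac{nGr}2+\frac\alpha{Ar}. \tag{B3}
$$

We take that constant to be one.

Combining these facts, the posterior of $(r,\beta)$ conditional on $\mathcal N_n$ is proportional to

$$
\chi(r,\beta)\exp\Big\{-\frac{Au^2}{2\sigma^2}-\frac{nkt^2}2+\sqrt{nk}\,Tt+o(1+u^2+nt^2+T^2+nr^2)\Big\}\Pi_1(dr)P_0(d\beta). \tag{B4}
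$$

The factor $\chi$ collects $f/f(\hat s)$ and the truncation of the Gaussian integral. It has three properties:

1. It is bounded, and it vanishes unless $Aru^2\le\hat s+o(1)$.
2. It is bounded away from zero when $t=O(|p|+n^{-1/2})$ and $Aru^2\le\hat s-\varepsilon$ for a fixed $\varepsilon>0$.
3. It tends to one when $t=O(|p|+n^{-1/2})$ and $ru^2\to0$.

### B.4 Proof of Theorem 1 and Theorem 2(a)

Suppose that $T=o(n^{1/4})$. Put $r_0=\{2\alpha/(nGA)\}^{1/2}$. Then $F(r)=\frac12F(r_0)(r/r_0+r_0/r)$, and $F(r_0)$ has order $\sqrt n$.

The exponent in (B4) is at most $C(1+T^2)+o(nr^2)=o\{F(r)\}$. For each $\varepsilon>0$, the mass of $\{|r/r_0-1|>\varepsilon\}$ is therefore at most $\exp\{-(1+\varepsilon')F(r_0)\}$, for some $\varepsilon'>0$. By property 3, the set $\{\beta=0\}$ alone has mass at least $\exp[-\{1+o(1)\}F(r_0)]$. We may thus restrict to $r=r_0\{1+o(1)\}$ at a cost of $o(1)$ in total variation.

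On this set, $\sqrt{nk}\,r=\iota+o(1)$. Integrating out $r$ leaves a measure proportional to

$$
\bar\chi(\beta)\exp\{-\Omega u^2/2+\iota Tu+o(1+u^2+T^2)\}\,P_0(d\beta).
$$

Here $\bar\chi$ is bounded. By property 3, it tends to one uniformly on $|u|\le C(1+|T|)$ for every fixed $C$.

If $T$ is bounded, the density is dominated by a fixed Gaussian function. Dominated convergence proves Theorem 1.

If $|T|\to\infty$, the spike has mass $\exp\{o(T^2)\}$. On the slab, the exponent including the prior is

$$
-(\tau^{-2}+\Omega)u^2/2+\iota Tu+o(u^2+T^2).
$$

Its leading part is maximized at $u/T=\iota/(\tau^{-2}+\Omega)$, where it is a positive multiple of $T^2$. Outside a fixed neighborhood of that value of $u/T$, it is smaller by at least a positive multiple of $u^2+T^2$. This proves Theorem 2(a) and shows that the PIP tends to one in this case. ∎

### B.5 Completion of the proof of Theorem 2

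It remains to treat subsequences along which $\nu_n=n/T^4\to\nu\in[0,\infty)$. Put $r=xp^2$, $u=w/p$, and $z=xw$, so that $t=zp$. Define

$$
\Psi_\nu=\frac{Gx}2+\frac{kz^2}2+\nu\Big\{\frac\alpha{Ax}+\Big(\frac1{\tau^2}+\frac A{\sigma^2}\Big)\frac{w^2}2\Big\},\qquad \Phi_\nu=\Psi_\nu-\sqrt k\,z.
$$

Since $\sqrt k\,z\le kz^2/4+1$, we have $\Psi_\nu\le2\Phi_\nu+2$.

Write $P_0(d\beta)=e^{-\beta^2/(2\tau^2)}P_1(d\beta)$, where $P_1$ is an atom at zero plus a multiple of Lebesgue measure. By (B3) and (B4), the posterior density with respect to $dr\,P_1(d\beta)$ is proportional to

$$
\chi\,\exp\big[-T^2\{\Phi_{\nu_n}+o(1+\Psi_{\nu_n})\}\big]. \tag{B5}
$$

**The minimizers.** We minimize $\Phi_\nu$ over $\{x>0,\ Axw^2\le\hat s\}$.

If $\nu>0$, then $\Phi_\nu\to\infty$ as $x\to0$, $x\to\infty$, or $|w|\to\infty$. Its minimizers form a nonempty compact set. They all have $w>0$, because reversing a negative $w$ lowers $\Phi_\nu$ and $\partial_w\Phi_\nu=-\sqrt k\,x<0$ at $w=0$.

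If $\nu=0$, the constraint reads $x\ge Az^2/\hat s$, and

$$
\Phi_0=\frac G2\Big(x-\frac{Az^2}{\hat s}\Big)+\frac12\Big(k+\frac{GA}{\hat s}\Big)z^2-\sqrt k\,z.
$$

The minimum is negative and is attained only at

$$
z=\frac{\sqrt k}{k+GA/\hat s},\qquad x=\frac{Az^2}{\hat s},\qquad w=\frac zx=K. \tag{B6}
$$

Let $\Phi^*$ be the minimum in either case. Any sequence with $Axw^2\le\hat s+o(1)$ and $\Phi_{\nu_n}\le\Phi^*+o(1)$ approaches the set of minimizers. For $\nu>0$ this follows from compactness. For $\nu=0$ it follows from $\Phi_{\nu_n}\ge\Phi_0$ and the formula for $\Phi_0$.

**Concentration.** Fix a neighborhood of the minimizers. For some $\varepsilon>0$, we eventually have $\Phi_{\nu_n}\ge\Phi^*+4\varepsilon$ at all points outside it where $\chi>0$. Using $\Psi\le2\Phi+2$, the density (B5) there is at most

$$
C\exp\{-T^2(\Phi^*+3\varepsilon)-\varepsilon'T^2\Psi_{\nu_n}\}
$$

for some $\varepsilon'>0$. Since $T^2\Psi_{\nu_n}\ge u^2/(2\tau^2)$ and $r\le1$, the mass outside the neighborhood is at most $C\exp\{-T^2(\Phi^*+3\varepsilon)\}$.

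For a lower bound, slightly decrease $w$ at a minimizer. This gives a fixed rectangle in $(x,w)$ on which $Axw^2$ stays below $\hat s$ and $\Phi_\nu\le\Phi^*+\varepsilon$. Its area in $(r,\beta)$ has order $|p|=\exp\{-o(T^2)\}$. By property 2, its mass is eventually at least $\exp\{-T^2(\Phi^*+2\varepsilon)\}$.

The posterior therefore concentrates near the minimizers. On the spike, $w=-\hat\delta p\to0$, so the PIP tends to one. Since $\beta p=w+o(1)$, equation (B6) proves part (b). When $\nu>0$, $\beta$ has posterior order $1/p$, and both $|T|$ and $\sqrt n/|T|$ have order $1/|p|$. Together with Section B.4, this covers all subsequences. ∎

### B.6 Proof of Proposition 2

When zero variances are allowed, the pairs $(\Sigma,\lambda)$ in Lemma A.1 range over all $\lambda$ and all positive semidefinite $\Sigma$ with $\Sigma_{12}=0$. This set is closed. The bound in that lemma makes the sublevel sets of $D$ compact in these coordinates, so the minimum is attained.

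Every minimizer has $D\le D_0$ and lies in $\mathcal N_n$. There, (A3) and (B2) give

$$
D-D_0=\{1+o(1)\}\{q_1(\zeta)+q_2(\xi)\}+2p^2\{\Phi_0+o(1+\Psi_0)\},
$$

with $Axw^2\le\hat s+o(1)$. Every fixed $(x,w)$ with $x>0$ and $Axw^2<\hat s$ is eventually attainable with $\zeta=\xi=0$. Hence minimizers satisfy $\Phi_0\le\min\Phi_0+o(1)$ and approach (B6). It follows that $\hat\beta p-K\to0$ and $\hat s_Y=\hat s-Axw^2+o(1)\to0$. ∎

### B.7 Proof of Proposition 3

Now put $D_0=\inf D_1+1+\log\hat s$. This is bounded above, because $D_1(0,0,1,1)=2$. By Lemma A.1's compactness bound and the hypothesis, near-minimizers of $D_1$ lie in a fixed compact set with positive variances. The prior-mass argument of Section B.1 then shows that the posterior concentrates on $\{D\le D_0+o(1)\}$.

On this set, (A1) shows that $\psi$ nearly minimizes $D_1$, that $n^{-1}\sum_j\{m(\omega_j)-\hat s\}^2\to0$, and that $\|e\|\to0$. Here

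$$
m(\omega)=s_Y+\frac{c^2}{\omega+a^2/v+b^2/s_Z},
$$

so $-m'\ge c^2/C$ on $[\kappa,\kappa']$. The variance of the values $m(\omega_j)$ is thus at least $c^4/C^2$ times that of the eigenvalues. Hence $c\to0$. Then $e=(\hat\delta-\beta)X+(\hat g-\gamma)Z+o(1)$, and (C1) gives $\beta-\hat\delta\to0$. ∎

### B.8 Proof of Corollary 1

The residual of $Y^\circ$ on $(\mathbf 1,X,Z)$ differs from $\epsilon$ by $o_P(1)$ in norm. By Chebyshev's inequality, $\epsilon$ is white relative to $X$ and $Z$ in probability. The sample standard deviation of $Y^\circ$ is bounded away from zero and infinity in probability. Thus (C1) and (C3) hold in probability.

Since $Q\mathbf 1=\kappa\mathbf 1$, the vector $V$ is centered. Therefore

$$
T=\frac{\sqrt n\,\langle c_nU^*+\epsilon,V\rangle}{\|V\|\{\sigma_*+o_P(1)\}}.
$$

This is the stated expansion, with $N=\sqrt n\langle\epsilon,V\rangle/(\sigma_*\|V\|)$.

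Now apply the deterministic results along subsequences on which the conditions hold almost surely. For (a), apply Theorem 1 on $\{|T|\le M\}$ and let $M\to\infty$. When $c_n=0$, Proposition 2 gives $\hat\beta/(K\sqrt n)=\{1+o_P(1)\}/T$. For (b), $T/(\sqrt n\,c_nd_n/\sigma_*)\to1$ in probability, so Theorem 2 applies. ∎

## C Proofs for the Grid Example

**The graph.** The graph bandwidth is $(1+\sqrt2)/2$. The axial and diagonal weights are $w_1=0.7095$ and $w_2=0.5034$, to four decimals, and $\bar\omega\approx4.862$. Put $l(\theta_1,\theta_2)=4-2\cos\theta_1-2\cos\theta_2$. The eigenvalues of $Q$ are the values of

$$
\kappa+w_1l(\theta_1,\theta_2)+w_2l(\theta_1+\theta_2,\theta_1-\theta_2)
$$

at the Fourier frequencies. The mean of $\log l$ over the torus is the spanning-tree constant of the square lattice, $1.1662\ldots$ (Wu, 1977). The change of variables in the last term preserves that mean. Convergence of Riemann sums and concavity of the logarithm give

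$$
\lim\omega_g\ge(w_1+w_2)e^{1.1662}>3.89.
$$

**The kernel.** The 32 nearest senders have squared distances $0.5$, $2.5$, $4.5$, $6.5$, and $8.5$, with multiplicities $4,8,4,8,8$. The bandwidth is $(\sqrt{4.5}+\sqrt{6.5})/2$. Let $\mathcal K$ be the resulting kernel, as a function of the offset. Table S1 lists all nonzero values of $\mathcal K$ and $Q\mathcal K$, up to the symmetries of the square.

**Table S1.** The default exposure kernel and its image under $Q$.

| Offset | Multiplicity | $\mathcal K$ | $Q\mathcal K$ |
|---|---:|---:|---:|
| (0.5, 0.5) | 4 | 0.9552 | 0.5454 |
| (0.5, 1.5) | 8 | 0.7952 | 0.3738 |
| (1.5, 1.5) | 4 | 0.6620 | 0.4032 |
| (0.5, 2.5) | 8 | 0.5511 | 0.6650 |
| (1.5, 2.5) | 8 | 0.4588 | 0.7385 |
| (2.5, 2.5) | 4 | 0 | −0.9843 |
| (0.5, 3.5) | 8 | 0 | −0.8994 |
| (1.5, 3.5) | 8 | 0 | −0.6029 |
| (2.5, 3.5) | 8 | 0 | −0.2310 |

On the infinite grid, put $M_j=\sum_y\mathcal K(y)(Q^j\mathcal K)(y)$ for $j\ge-1$. The table gives $M_0\approx14.57$, $M_1\approx11.17$, and $M_2\approx24.54$, so $M_2/M_1<2.2$. By Fourier transformation, the $M_j$ are moments of a positive measure on $[\kappa,\kappa']$ that is not a point mass. By Cauchy–Schwarz, $M_{j+1}/M_j$ is strictly increasing in $j$.

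**Proof of Proposition 4.** Let $S=a_*U^*+\epsilon_L$, and let $X_0$ be the vector of kernel sums of the sender values $S$. The function $y\mapsto\log(1+\sum_j\mathcal K_je^{y_j})$ has bounded Hessian, and its gradient at zero is proportional to $\mathcal K$. The unstandardized exposure is therefore a constant, plus a fixed multiple of $\sigma_LX_0$, plus a remainder of norm at most $C\sigma_L^2(n^{-1}\sum_iS_i^4)^{1/2}$.

The covariance of $S$ has bounded operator norm. By the Gaussian Poincaré inequality, $n^{-1}\sum_iS_i^4$, the sample mean of $X_0$, and the quadratic forms below have variance $O(1/n)$. Hence

$$
\big\|X-X_0/\|X_0\|\big\|\le C\sigma_L+o_P(1),\qquad \langle X_0,Q^jX_0\rangle\to M_j+a_*^2M_{j-1}
$$

in probability. Up to errors $O(\sigma_L)+o_P(1)$, the quantities $A$ and $\rho$ equal

$$
A_0=\frac{M_1+a_*^2M_0}{M_0+a_*^2M_{-1}},\qquad \rho_0=\frac{M_2+a_*^2M_1}{M_1+a_*^2M_0}.
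$$

Monotonicity of the moment ratios gives $A_0<\rho_0\le M_2/M_1<2.2$. It also shows that $A_0$ is strictly decreasing in $a_*^2$.

Since $b_n\to0$, we have $\|Z-\epsilon_Z\|=o_P(1)$, and $\epsilon_Z$ is independent of $X$. Thus, in probability, $\phi\to0$ and $Z-\phi X$ is white relative to $X$. For small $\sigma_L$, Proposition 1 gives (C2). Also $\|V-V_0\|=o_P(1)$ and $J=A(\rho-A)+o_P(1)$, which gives the Gram condition. The norms of $U^*$ and $Z^\circ$ converge in probability.

Finally, up to $O(\sigma_L)+o_P(1)$, both $\langle U^*,V\rangle$ and $\langle U^*,V_0\rangle$ equal

$$
\frac{a_*\big\{\mathcal K(\tfrac12,\tfrac12)-A_0\,(Q^{-1}\mathcal K)(\tfrac12,\tfrac12)\big\}}{(M_0+a_*^2M_{-1})^{1/2}}.
$$

Because $\mathcal K(\frac12,\frac12)>0$ and $A_0$ is strictly monotone, the expression in braces vanishes for at most one value of $a_*^2$. This proves the claim about $d_n$. ∎

**The estimator (5).** Put $e=\epsilon-(c_n/b_n)\epsilon_Z$. Then $Y^\circ=\beta_*X+(\gamma_*+c_n/b_n)Z^\circ+e$. Since $\langle X,V_0\rangle=0$,

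$$
\tilde\beta-\beta_*=\langle e,X\rangle-\frac{\langle Z^\circ,X\rangle}{\langle Z^\circ,V_0\rangle}\langle e,V_0\rangle.
$$

The vector $e$ is white noise of bounded variance and is independent of $X$, so both inner products containing $e$ are $O_P(n^{-1/2})$. The numerator of the ratio is $O_P(|b_n|)$. Its denominator is $b_n\{\langle U^*,V_0\rangle+o_P(1)\}$, and $|\langle U^*,V_0\rangle|$ is bounded away from zero in probability. The ratio is therefore $O_P(1)$, and $\tilde\beta-\beta_*=O_P(n^{-1/2})$. ∎
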